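\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[textwidth=420pt]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Hd}{\mathcal{H}^{d-1}}
\newcommand{\Lag}{\mathrm{Lag}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Error estimates for partial transport and crowd motion]
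{Error estimates for the partial transport discretization of crowd motion
in convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the particle scheme of Leclerc, M\'erigot, Santambrogio and Stra
for crowd motion, in which the constraint $\rho\leq1$ is replaced by a
semi-discrete partial transport cost with stiffness $1/\eps$. We work in a
convex domain of dimension $d\geq2$, with a bounded Lipschitz drift, and we
assume no regularity of the solution or of its free boundary. For every
initial cloud of $N$ distinct points, we bound the Wasserstein error in terms
of the initial error, of $\eps$ and of the variance of the restricted Laguerre
cells. The proof rests on Minkowski's inequality for mixed volumes. We deduce
that, outside a set of initial clouds of relative volume $e^{-N/\eps}$, the
error is at most of the order of the initial error plus
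$\sqrt\eps+N^{-1/d}/\sqrt\eps$. For $N^{-2/d}\leq\eps\leq N^{-1/d}$, this rate
is optimal in the worst case over drifts with given bounds. Finally, a
thickened one-dimensional problem shows that exceptional clouds exist.
\end{abstract}

\maketitle

\section{Introduction}

In the model of Maury, Roudneff-Chupin and Santambrogio~\cite{MRS}, a crowd is
a probability density $\rho$ on a domain $\Omega\subset\R^d$. It follows a
desired velocity $b$, corrected by a pressure which prevents the density from
exceeding one:
\begin{equation}\label{eq:pde}
\partial_t\rho+\dive\big(\rho(b-\nabla p)\big)=0,\qquad
\rho\leq1,\qquad p\geq0,\qquad p(1-\rho)=0,
\end{equation}
with no flux through $\partial\Omega$. Existence of weak solutions is proved
in~\cite{MRS,MRSV}, and uniqueness for Lipschitz drifts in convex domains
in~\cite{DM}. These solutions are rough even for smooth data. When the
saturated region invades a region of intermediate density, both the density and
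the velocity jump across the free boundary.

\subsection{Lagrangian discretization by partial transport}
An empirical measure never satisfies the constraint. Leclerc, M\'erigot,
Santambrogio and Stra~\cite{LMSS} therefore penalize its squared Wasserstein
distance to the admissible densities, as Brenier~\cite{Br} and Gallou\"et and
M\'erigot~\cite{GM} did for incompressibility. This penalty is a partial
transport cost in the sense of Caffarelli and McCann~\cite{CM}, between the
Lebesgue measure and a sum of Dirac masses. The scheme is one of the motivations
of Cances and Leclerc~\cite{CL}, who study the computation of this cost on the
line.

The convergence theorem of~\cite{LMSS} is proved by compactness and gives no
rate. It assumes a bound on the size of the cells along the discrete
trajectory, which is verified there in dimension one only. Its authors ask
whether this assumption can be removed, or replaced by one on the initial data.

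\subsection{Known error estimates}
For related schemes applied to porous medium equations, Gallou\"et, M\'erigot
and Natale~\cite{GMN} and Natale~\cite{Na} obtain error estimates by a modulated
energy argument. In~\cite{GMN}, the squared error is of order $\eps+h^2/\eps$ up
to time discretization, where $h$ is the initial mesh size and $1/\eps$ the
stiffness. That method needs a smooth exact solution, and in particular a
Lipschitz velocity, so it does not cover~\eqref{eq:pde}. The blob methods
of~\cite{CCP,CEHT} are shown there to converge to weak solutions of diffusion
equations, without a rate. To our knowledge, no error estimate has been published
for the scheme of~\cite{LMSS} in dimension $d\geq2$. We show that the order
$\eps+h^2/\eps$ holds for all weak solutions of~\eqref{eq:pde}, and that it
cannot be improved when $h^2\leq\eps\leq h$.

\subsection{Precise setting}
The following assumption is in force throughout.

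\begin{assumption}\label{a:main}
The dimension is $d\geq2$, and $\Omega\subset\R^d$ is compact and convex with
$|\Omega|>1$. The drift $b:[0,T]\times\R^d\to\R^d$ is continuous, bounded by $B$,
and $L$-Lipschitz in space.
\end{assumption}

Let $K$ be the set of probability densities on $\Omega$ bounded by one, and let
$h=N^{-1/d}$. A \emph{cloud} is a family $Y=(y_1,\dots,y_N)$ of distinct points
of $\R^d$. We set
\[
\mu_Y=\frac1N\sum_{i=1}^N\delta_{y_i},\qquad
\T(Y)=\min_{\sigma\in K}W_2^2(\sigma,\mu_Y).
\]
The optimal plan sends to each $y_i$ a convex cell $C_i\subset\Omega$ of volume
$1/N$, whose barycenter we denote by $\beta_i(Y)$. The scheme of~\cite{LMSS} is
\begin{equation}\label{eq:ode}
\dot y_i=b(t,y_i)+\frac{\beta_i(Y)-y_i}{\eps},\qquad 1\leq i\leq N.
\end{equation}
We write $Y_t$ for its solution and $\mu_t=\mu_{Y_t}$. The \emph{variance of the
cells} is
\[
\V(Y)=\sum_{i=1}^N\int_{C_i}|x-\beta_i|^2\,dx .
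\]
Our first result bounds the error by quantities that the scheme computes.

\begin{theorem}\label{thm:apost}
Under Assumption~\ref{a:main}, let $(\rho,p)$ be a weak solution
of~\eqref{eq:pde}. For every $N$, every $\eps>0$, every initial cloud and every
$t\in[0,T]$,
\begin{equation}\label{eq:apost}
W_2^2(\mu_t,\rho_t)\leq e^{2Lt}\Big(W_2^2(\mu_0,\rho_0)+B^2t\,\eps
+\frac{10d^4}{\eps}\int_0^t\V(Y_s)\,ds\Big).
\end{equation}
\end{theorem}

The assumption of~\cite[Theorem~2.1]{LMSS} enters the proof given there as the
bound $\int_0^T\V\,dt=O(\eps^2)$. Theorem~\ref{thm:apost} shows that this bound
yields the rate $\sqrt\eps$, and that $o(\eps)$ is enough for convergence. Note
that~\cite{LMSS} requires neither a convex domain nor a Lipschitz drift. Our
second result has no assumption on the discrete trajectory.

\begin{theorem}\label{thm:rate}
Under Assumption~\ref{a:main}, let $N\geq1$, $\eps\in(0,1]$ and $M\geq1$. There
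is a set $\mathcal E\subset\Omega^N$ with
$|\mathcal E|\leq e^{-MN/\eps}|\Omega|^N$ such that, for every
$Y_0\in\Omega^N\setminus\mathcal E$ and every weak solution of~\eqref{eq:pde},
\begin{equation}\label{eq:rate}
\sup_{0\leq t\leq T}W_2^2(\mu_t,\rho_t)\leq
C\Big(W_2^2(\mu_0,\rho_0)+\eps+M\frac{h^2}{\eps}\Big).
\end{equation}
The constant $C$ depends only on $d$, $\Omega$, $B$, $L$ and $T$.
\end{theorem}

For $\eps=h$ and independent samples of $\rho_0$, the error is thus
$O(N^{-1/(2d)})$. The estimate also holds, with overwhelming probability, after
a random perturbation of size $e^{-1/\eps}$ of any prescribed cloud in $\Omega$;
see Corollary~\ref{cor:random}. Some exceptional set is needed. In
Example~\ref{ex:thick} we use the thickened problem of~\cite{CL} to construct
clouds with $\eps=h$ and $W_2^2(\mu_0,\rho_0)\leq\eps$ for which the scheme does
not converge to the solution. Hence the assumption on the cells cannot simply be
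deleted from~\cite[Theorem~2.1]{LMSS}.

The next result shows that the term $h^2/\eps$ is also present for clouds that
are not exceptional.

\begin{theorem}\label{thm:lower}
Let $d\geq2$, let $\rho_0$ be uniform on $\Omega=[0,2d]^d$, and let
$b=-\nabla V_m$, where
\[
V_m(x)=\frac1{m^2}\sum_{k=1}^d\cos\Big(\frac{\pi m x_k}{2d}\Big)
\]
and $m\geq1$ is an integer. There are $T,\Lambda,c>0$, depending only on $d$,
with the following property. Suppose that $\Lambda\sqrt\eps/h\leq m\leq c/h$, and
that the open balls of volume $1/N$ centered at the points of $Y_0$ are disjoint
and contained in $\Omega$. Then
\[
W_2(\mu_T,\rho_T)\geq c/m .
\]
\end{theorem}

These drifts satisfy Assumption~\ref{a:main} with $B=2$ and $L=1$. Taking
$m=\lceil\Lambda\sqrt\eps/h\rceil$, we find that the worst-case error has exact
order $h/\sqrt\eps$ for $h^2\leq\eps\leq h$; see Remark~\ref{rem:sharp}. The drift
achieving this order depends on $N$ and $\eps$. If $\eps=O(h^2)$, one can keep
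$m$ fixed, and the scheme fails to converge for a single smooth drift.

We do not claim that~\eqref{eq:rate} is optimal for $\eps\gg h$. We also leave
open whether the exceptional set can be dispensed with when
$W_2^2(\mu_0,\rho_0)=o(\eps)$.

Let us describe the proof of Theorem~\ref{thm:apost}. The force in~\eqref{eq:ode}
is a pressure gradient plus the divergence of an anisotropic stress, of total
size $\V/\eps$. Estimating this stress against a test field costs the Lipschitz
constant of the field, and the optimal map between $\rho_t$ and $\mu_t$ has no
such regularity. We avoid this loss by keeping the two terms together. The force
on a particle is the integral of a \emph{non-negative} pressure over the boundary
of its cell. The transport from $\rho_t$ to $\mu_t$ defines a second family of
cells, which are separated in the same directions and have at least the same
volume. Minkowski's inequality, applied to each pair of cells, shows that a
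constant pressure can only bring $\mu_t$ closer to $\rho_t$. What remains is the
oscillation of the pressure on each cell, which does not involve $\rho_t$ at all.

For Theorem~\ref{thm:rate}, we show that a large variance forces the flow
of~\eqref{eq:ode} to expand volume in $\R^{dN}$. Since trajectories stay in a
bounded set, few of them can have a large variance for long.
Theorem~\ref{thm:lower} comes from the fact that equal balls do not fill space.

\subsection{Outline}
Section~\ref{sec:prelim} collects the facts we need on partial transport and on
weak solutions. Sections~\ref{sec:apost} and~\ref{sec:rate} prove
Theorems~\ref{thm:apost} and~\ref{thm:rate}. Section~\ref{sec:lower} contains the
proof of Theorem~\ref{thm:lower} and the example of non-convergence. A regularity
lemma is proved in the appendix.

\section{Semi-discrete partial transport and crowd motion}\label{sec:prelim}

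We equip $(\R^d)^N$ with the product
$\langle Y,Z\rangle=\frac1N\sum_iy_i\cdot z_i$ and the associated norm
$\|\cdot\|$. The closed ball of radius $r$ centered at the origin of $\R^d$ is
$B_r$.

\subsection{Restricted Laguerre cells}
For a cloud $Y$ and $\psi\in\R^N$, let
\[
\Lag_i(\psi)=\{x\in\R^d:\ |x-y_i|^2-\psi_i\leq|x-y_j|^2-\psi_j
\text{ for all }j\}.
\]
Whatever $\psi$ is, these polyhedra satisfy
\begin{equation}\label{eq:mono}
(x-x')\cdot(y_i-y_j)\geq0\qquad
\text{for }x\in\Lag_i(\psi),\ x'\in\Lag_j(\psi).
\end{equation}
By Kantorovich duality (see~\cite[Section~2]{CL} or~\cite[Section~5]{LMSS}),
\begin{equation}\label{eq:dual}
\T(Y)=\max_{\psi\in\R^N}\Big\{\frac1N\sum_i\psi_i
-\int_\Omega\max\big(0,\max_i(\psi_i-|x-y_i|^2)\big)\,dx\Big\}.
\end{equation}
For a maximizer $\psi$, the convex sets
$C_i=\Omega\cap\Lag_i(\psi)\cap\{|x-y_i|^2\leq\psi_i\}$ have volume $1/N$, and
the unique optimal plan sends the Lebesgue measure on $C_i$ to $y_i$. In
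particular,
\begin{equation}\label{eq:split}
\T(Y)=\sum_i\int_{C_i}|x-y_i|^2\,dx=\V(Y)+\|Y-\beta\|^2 .
\end{equation}
We will use the continuous functions
\[
q(x)=\tfrac12\max\big(0,\max_i(\psi_i-|x-y_i|^2)\big),\qquad
u(x)=q(x)+\tfrac12|x|^2 .
\]
The discrete pressure is $q/\eps$. The function $u$ is convex, since it is the
maximum of $u_0(x)=|x|^2/2$ and of the affine functions
$u_i(x)=x\cdot y_i+(\psi_i-|y_i|^2)/2$. It equals $u_i$ on $C_i$, and $u_0$ on
$C_0=\Omega\setminus\bigcup_{i\geq1}C_i$.

Set $\Phi(Y)=\frac12(\|Y\|^2-\T(Y))$. If $A_1,\dots,A_N\subset\Omega$ have volume
$1/N$ and negligible pairwise intersections, then
\begin{equation}\label{eq:competitor}
\Phi(Y)\geq\sum_i\int_{A_i}\big(x\cdot y_i-\tfrac12|x|^2\big)\,dx,
\end{equation}
with equality for $A_i=C_i$. The next lemma is proved in
Appendix~\ref{app:reg}.

\begin{lemma}\label{lem:reg}
The function $\Phi$ is convex. On the open set of clouds it is locally of class
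$\mathcal C^{1,1}$, with $\nabla_{y_i}\Phi=\beta_i/N$.
\end{lemma}

It follows that~\eqref{eq:ode} is locally well posed. By~\eqref{eq:mono} we have
$(\beta_i-\beta_j)\cdot(y_i-y_j)\geq0$, so $e^{(L+1/\eps)t}|y_i-y_j|$ is
non-decreasing and particles never collide. Since $\beta_i\in\Omega$ and $\Omega$
is convex, the distance $\delta_i$ from $y_i$ to $\Omega$ satisfies
$\dot\delta_i\leq B-\delta_i/\eps$. The solution therefore exists on $[0,T]$, and
\begin{equation}\label{eq:confined}
Y_0\in\Omega^N\quad\Longrightarrow\quad
\operatorname{dist}(y_i(t),\Omega)\leq\eps B\quad\text{for all }i\text{ and }t.
\end{equation}

\subsection{Weak solutions}

\begin{definition}
A \emph{weak solution} of~\eqref{eq:pde} consists of a weakly continuous curve
$\rho:[0,T]\to K$ and of $p\in L^2(0,T;H^1(\Omega))$ such that $p\geq0$,
$p(1-\rho)=0$ and, with $v=b-\nabla p$, the equation
$\partial_t\rho+\dive(\rho v)=0$ holds in the sense of distributions on
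$(0,T)\times\R^d$.
\end{definition}

We recall a standard consequence, with its short proof.

\begin{lemma}\label{lem:orth}
For almost every $t$, we have $\int\nabla p_t\cdot v_t\,d\rho_t=0$ and
$\|\nabla p_t\|_{L^2(\Omega)}\leq B$.
\end{lemma}

\begin{proof}
The flux $\rho v$ belongs to $L^2(0,T;L^2(\Omega))$. By density,
$\int\varphi\,d(\rho_s-\rho_t)=\int_t^s\int\nabla\varphi\cdot v_r\,d\rho_r\,dr$
for all $\varphi\in H^1(\Omega)$. If $t$ is a Lebesgue point of the flux, then
$s\mapsto\int p_t\,d\rho_s$ is differentiable at $s=t$. It is also maximal there,
since $\int p_t\,d\rho_s\leq\int_\Omega p_t\,dx=\int p_t\,d\rho_t$. This gives the
first claim. As $\nabla p_t=0$ almost everywhere on $\{\rho_t<1\}$, we deduce
$\|\nabla p_t\|_{L^2}^2=\int\nabla p_t\cdot b\,d\rho_t
\leq B\|\nabla p_t\|_{L^2}$.
\end{proof}

\section{A mixed volume estimate of the error}\label{sec:apost}

\subsection{Notations}
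Fix a cloud $Y$ and a density $\nu\in K$. The optimal map $S$ from $\nu$ to
$\mu_Y$ equals $y_i$ on a set $D_i=\Omega\cap\Lag_i(\psi')$, for some
$\psi'\in\R^N$. Let $\gamma_i=N\int_{D_i}x\,d\nu$. The set $D_i$ is compact and
convex, so it contains $\gamma_i$. Moreover,
\begin{equation}\label{eq:volume}
|D_i|\geq\nu(D_i)=1/N=|C_i|.
\end{equation}
Both families $(C_i)$ and $(D_i)$ satisfy~\eqref{eq:mono}.

For a convex body $D$, let $H_D(n)=\max_{x\in D}x\cdot n$. Minkowski's first
inequality~\cite[Section~7.2]{Sch} states that, for convex bodies $C$ and $D$,
\begin{equation}\label{eq:minkowski}
\int_{\partial C}H_D(n)\,d\Hd\geq d\,|C|^{1-1/d}|D|^{1/d},
\end{equation}
where $n$ is the outer unit normal of $C$.

\subsection{The two pressures}
The following inequality is the main step. It says that the discrete force
drives $\mu_Y$ towards every admissible density, up to an error which does not
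depend on that density.

\begin{proposition}\label{prop:key}
For every cloud $Y$ and every $\nu\in K$,
\[
\langle\beta-Y,\,Y-\gamma\rangle\leq-\tfrac12\T(Y)+5d^4\,\V(Y).
\]
\end{proposition}

\begin{proof}
We first claim that
\begin{equation}\label{eq:faces}
\sum_{i=1}^N\int_{\partial C_i}q(x)\,\big(H_{D_i}(n)-x\cdot n\big)\,d\Hd\leq0 .
\end{equation}
Only points where $q>0$ contribute. At almost every point of
$\partial C_i\cap\partial\Omega$, the vector $n$ is an outer normal of $\Omega$.
Since $D_i\subset\Omega$, the integrand is non-positive there. In the open set
$\{q>0\}\cap\operatorname{int}\Omega$, the cells $C_i$ coincide with the
polyhedra $\Lag_i(\psi)$, which have non-empty interiors and tile the space. Thus
almost every point of $\partial C_i$ in this set lies in exactly one other cell
$C_j$, and $n=(y_j-y_i)/|y_j-y_i|$. At such a point the contributions of $i$ and
$j$ add up to $q\,(H_{D_i}(n)+H_{D_j}(-n))$. This is non-positive
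by~\eqref{eq:mono} applied to $D_i$ and $D_j$, which proves~\eqref{eq:faces}.

On $C_i$ we have $\nabla q=y_i-x$, so that
$\int_{\partial C_i}q\,n\,d\Hd=(y_i-\beta_i)/N$. We insert in~\eqref{eq:faces}
the identity
\[
H_{D_i}(n)-x\cdot n=(\gamma_i-\beta_i)\cdot n+H_{D_i-\gamma_i}(n)
-(x-\beta_i)\cdot n
\]
and obtain
\[
\langle Y-\beta,\gamma-\beta\rangle\leq
\sum_i\Big(\int_{\partial C_i}q\,(x-\beta_i)\cdot n\,d\Hd
-\int_{\partial C_i}q\,H_{D_i-\gamma_i}(n)\,d\Hd\Big).
\]
The function $(x-\beta_i)\cdot n$ is non-negative on $\partial C_i$, with
integral $d/N$. The function $H_{D_i-\gamma_i}(n)$ is non-negative as well, and
its integral is at least $d/N$ by~\eqref{eq:volume} and~\eqref{eq:minkowski}.
Since $q\geq0$, it follows that
\begin{equation}\label{eq:osc}
\langle Y-\beta,\gamma-\beta\rangle\leq
\frac dN\sum_i\Big(\max_{C_i}q-\min_{C_i}q\Big).
\end{equation}

Let $r_i=\max_{x\in C_i}|x-\beta_i|$. Up to a constant, $q$ equals
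$(y_i-\beta_i)\cdot(x-\beta_i)-\frac12|x-\beta_i|^2$ on $C_i$. Hence
\[
d\Big(\max_{C_i}q-\min_{C_i}q\Big)\leq2d\,r_i|y_i-\beta_i|+\frac d2r_i^2
\leq\frac12|y_i-\beta_i|^2+\Big(2d^2+\frac d2\Big)r_i^2 .
\]
A convex body whose uniform measure is centered and has identity covariance lies
in the ball of radius $\sqrt{d(d+2)}$, see~\cite[Theorem~4.1]{KLS}. By an affine
change of variables, $r_i^2\leq d(d+2)N\int_{C_i}|x-\beta_i|^2dx$. With
$\kappa_d=(2d^2+d/2)\,d(d+2)$, we conclude from~\eqref{eq:osc} that
\[
\langle\beta-Y,Y-\gamma\rangle
=-\|Y-\beta\|^2+\langle Y-\beta,\gamma-\beta\rangle
\leq-\tfrac12\|Y-\beta\|^2+\kappa_d\V(Y).
\]
The result follows from~\eqref{eq:split}, since $\kappa_d+\frac12\leq5d^4$ for
$d\geq2$.
\end{proof}

We also need to control the effect of the exact pressure on the distance to
$\mu_Y$. When the target belongs to $K$, this effect has a favorable sign, as
shown by Di Marino and M\'esz\'aros~\cite{DM}. We adapt their argument by
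interpolating cell by cell. This is a generalized geodesic in the sense
of~\cite[Section~9.2]{AGS}; Minkowski combinations of Laguerre cells also appear
in~\cite{MSS}.

\begin{lemma}\label{lem:exact}
Let $p\in H^1(\Omega)$ satisfy $p\geq0$ and $p(1-\nu)=0$. Then
\[
\int\nabla p\cdot(S-\Id)\,d\nu\leq\|\nabla p\|_{L^2(\Omega)}\sqrt{\T(Y)}.
\]
\end{lemma}

\begin{proof}
Define $R$ on each $D_i$ as the optimal map from $\nu|_{D_i}$ to the Lebesgue
measure on $C_i$. Then $\int|S-R|^2d\nu=\T(Y)$. For $s\in[0,1]$, let
$R_s=(1-s)\Id+sR$ and $\nu_s=(R_s)_\#\nu$.

Displacement interpolation between two densities bounded by one is bounded by
one~\cite{McC}. This applies to each $(R_s)_\#(\nu|_{D_i})$, which is
concentrated on $(1-s)D_i+sC_i\subset\Omega$. By~\eqref{eq:mono}, the sets of
indices $i$ and $j$ in this family are separated by a hyperplane orthogonal to
$y_i-y_j$. Therefore $\nu_s\in K$, and
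$\int p\,d\nu_s\leq\int_\Omega p\,dx=\int p\,d\nu$.

For smooth $\varphi$,
\[
\frac1s\int\varphi\,d(\nu_s-\nu)
=\frac1s\int_0^s\!\int\nabla\varphi(R_r)\cdot(R-\Id)\,d\nu\,dr .
\]
As $\nu_r\leq1$, the absolute value of this quantity is at most
$\diam(\Omega)\|\nabla\varphi\|_{L^2(\Omega)}$. It tends to
$\int\nabla\varphi\cdot(R-\Id)\,d\nu$ as $s\to0$. By density the same limit holds
for $\varphi=p$, so $\int\nabla p\cdot(R-\Id)\,d\nu\leq0$. It remains to apply
the Cauchy--Schwarz inequality to $\int\nabla p\cdot(S-R)\,d\nu$.
\end{proof}

\subsection{Proof of the theorem}

\begin{proof}[Proof of Theorem~\ref{thm:apost}]
Both curves are absolutely continuous for $W_2$, so $w(t)=W_2^2(\mu_t,\rho_t)$ is
absolutely continuous. Let $\tilde v_t$ be the projection of $v_t$ on the closure
of gradients in $L^2(\rho_t)$. For almost every $t$ we have
$W_2(\rho_{t+s},(\Id+s\tilde v_t)_\#\rho_t)=o(s)$,
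by~\cite[Proposition~8.4.6]{AGS}. We use the notations above with $\nu=\rho_t$
and $Y=Y_t$. Coupling $x+s\tilde v_t(x)$ with $y_i(t+s)$ for $x\in D_i$ gives
\[
\tfrac12w'(t)\leq\sum_i\int_{D_i}\big(\dot y_i-\tilde v_t(x)\big)\cdot(y_i-x)
\,d\rho_t(x).
\]
Since $S-\Id$ is the gradient of a Lipschitz function on $\Omega$, we may replace
$\tilde v_t$ by $v_t=b-\nabla p_t$. The right-hand side then equals
\[
\int\big(b(t,S)-b(t,\Id)\big)\cdot(S-\Id)\,d\rho_t
+\frac1\eps\langle\beta-Y,Y-\gamma\rangle
+\int\nabla p_t\cdot(S-\Id)\,d\rho_t .
\]
By Proposition~\ref{prop:key} and Lemmas~\ref{lem:exact} and~\ref{lem:orth},
\[
w'\leq2Lw-\frac{\T}{\eps}+\frac{10d^4}{\eps}\V+2B\sqrt\T
\leq2Lw+\frac{10d^4}{\eps}\V+B^2\eps .
\]
Gr\"onwall's lemma yields~\eqref{eq:apost}.
\end{proof}

\begin{remark}[Time discretization]
Let $\tau\leq\eps/2$ with $L\tau\leq1$, and set $\theta=\tau/\eps$. Suppose that
the particles follow $b$ between consecutive multiples of $\tau$, at which times
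$Y$ is replaced by $Y+\theta(\beta-Y)$. Evaluate $\T$ and $\V$ just before a
jump. By Proposition~\ref{prop:key}, the jump increases $w$ by at most
\[
2\theta\langle\beta-Y,Y-\gamma\rangle+\theta^2\|\beta-Y\|^2
\leq-\tfrac\theta2\T+10d^4\theta\V .
\]
On the preceding interval we have $w'\leq2Lw+2B(\sqrt\T+\tau B)$, because
$\sqrt\T$ is $1$-Lipschitz. By Young's inequality, one step turns $w$ into at
most $e^{2L\tau}w+CB^2\tau\eps+10d^4\tau\V/\eps$, with $C$ universal. So at the
multiples of $\tau$, estimate~\eqref{eq:apost} holds for this scheme, with $CB^2$
in place of $B^2$ and a Riemann sum in place of the integral.
\end{remark}

\section{Variance of the cells along the flow}\label{sec:rate}

The variance can be much larger than $h^2$, for instance when the points are
aligned. M\'erigot, Santambrogio and Sarrazin~\cite{MSS} bound it, for balanced
transport, in terms of the smallest distance between two points.
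Along~\eqref{eq:ode}, our lower bound on that distance is of order
$e^{-t/\eps}$, which is too weak. We use instead the divergence of $\beta$. At a
cloud where $\beta$ is differentiable, set
\[
a_i(Y)=\tr\partial_{y_i}\beta_i(Y),\qquad a(Y)=\frac1N\sum_ia_i(Y).
\]
Since $\Phi$ is convex, $0\leq e\cdot(\partial_{y_i}\beta_i)e\leq a_i$ for every
unit vector $e$.

\subsection{Variance and divergence}

\begin{proposition}\label{prop:var}
Let $Y$ be a cloud in $B_{R_0}$ at which $\beta$ is differentiable. Then
\[
\V(Y)\leq Ch^2\big(1+a(Y)\big),
\]
where $C$ depends only on $d$, $\Omega$ and $R_0$.
\end{proposition}

\begin{proof}
In this proof, $c$ and $C$ denote positive constants depending only on $d$,
$\Omega$ and $R_0$. Let $u^*(y)=\max_{x\in\Omega}(x\cdot y-u(x))$ and
\[
U(x)=h^2\log\int_{B_R}\exp\Big(\frac{x\cdot y-u^*(y)}{h^2}\Big)dy,
\]
where $R\geq R_0$ will be chosen in Step~3, depending only on $d$, $\Omega$ and
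$R_0$. Let $\pi_x$ be the probability measure on $B_R$ whose density is
proportional to the integrand. Then $U$ is smooth and convex, $\nabla U(x)$ is
the mean of $\pi_x$, and $h^2D^2U(x)$ is its covariance matrix. We will prove
that, for every $i\geq1$, every $x\in C_i$ and every unit vector $e$,
\begin{equation}\label{eq:pointwise}
|e\cdot(x-\beta_i)|^2\leq Ch^2\big(1+a_i+e\cdot\cof(D^2U(x))\,e\big).
\end{equation}
This suffices. Indeed, $\tr\cof D^2U\leq\det(I+D^2U)$, and the injectivity of
$\Id+\nabla U$ gives
\[
\int_\Omega\det(I+D^2U)\,dx\leq|\Omega+B_R| .
\]
(Bounding covariances in this way is an idea of Klartag~\cite{Kl}.) One then
sums~\eqref{eq:pointwise} over an orthonormal basis and integrates over the
cells.

\smallskip\noindent\emph{Step 1: normalization.}
Fix $i$ and $e$. By John's theorem, there are $x_0$ and a symmetric positive
definite matrix $A$ such that $\hat C=A^{-1}(C_i-x_0)$ satisfies
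$B_1\subset\hat C\subset B_d$. Thus $ch^d\leq\det A\leq Ch^d$, and
$|e\cdot(x-\beta_i)|\leq2d|Ae|$ on $C_i$. It is enough to bound $|Ae|^2$, and we
may assume that $|Ae|\geq h$. Let $\hat e=Ae/|Ae|$.

The function $g=u-u_i$ is convex and non-negative. It vanishes on $C_i$ and is
$C$-Lipschitz on $\Omega$. Consider the compact convex sets
\[
\Sigma=\{x'\in\Omega:\ g(x')\leq h^2\},\qquad
\hat\Sigma=A^{-1}(\Sigma-x_0)\supset\hat C .
\]
Let $\ell=2d+2$. We distinguish two cases, according to whether there is a unit
vector $z\perp\hat e$ with $\ell z\in\hat\Sigma$.

\smallskip\noindent\emph{Step 2: there is such a vector $z$.}
We show that a small vortex moves $\beta_i$ at little cost. By convexity,
$\hat\Sigma$ contains $sz+B_{1/2}$ for $0\leq s\leq d+1$. Fix a smooth function
$\chi_1$ supported in $[0,d+1]$ and equal to one on $[1/2,d]$. Fix also a smooth,
even, non-negative and non-zero function $\chi_2$ supported in $[-1/4,1/4]$. Set
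\[
\chi(\xi)=\chi_1(\xi\cdot z)\,\chi_2\big(|\xi-(\xi\cdot z)z|\big),\qquad
J=(\partial_z\chi)\,\hat e-(\partial_{\hat e}\chi)\,z .
\]
The field $J$ is divergence-free, and its support is at distance at least $1/4$
from the complement of $\hat\Sigma$. The convex function
$\hat g(\xi)=g(x_0+A\xi)$ takes values in $[0,h^2]$ on $\hat\Sigma$, so
$|\nabla\hat g|\leq4h^2$ almost everywhere on this support.

A line parallel to $z$, at distance at most $1/4$ from the origin, enters $\hat C$
where $\xi\cdot z<0$ and leaves it where $1/2\leq\xi\cdot z\leq d$. Integrating
along these lines gives
\[
\int_{\hat C}J\cdot\hat e\,d\xi=\int_{\hat C}\partial_z\chi\,d\xi
=\int_{\R^{d-1}}\chi_2(|\xi'|)\,d\xi'=:c_0>0 .
\]

Let $\theta_s$ be the flow of the field $x\mapsto AJ(A^{-1}(x-x_0))$. It
preserves $\Omega$ and the Lebesgue measure. For $0\leq j\leq N$ and almost every
$x\in C_j$, the convexity of $u_j$ gives
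$u_j(\theta_sx)\geq u_j(x)+\nabla u(x)\cdot(\theta_sx-x)$. Therefore
\begin{align*}
\sum_{j=1}^N\int_{\theta_sC_j}\big(x\cdot y_j-\tfrac12|x|^2\big)dx-\Phi(Y)
&=\sum_{j=0}^N\int_{C_j}\big(u_j(\theta_sx)-u_j(x)\big)dx\\
&\geq\int_\Omega\nabla g\cdot(\theta_sx-x)\,dx\ \geq\ -Cs^2h^2\det A .
\end{align*}
In the first inequality we used $\int_\Omega(\theta_sx-x)\,dx=0$. In the second
we expanded the flow to first order in the variable $\xi$ and used
$\int\nabla\hat g\cdot J\,d\xi=0$.

Now fix $\kappa>0$, and let $Y^s$ be obtained from $Y$ by replacing $y_i$ with
$y_i+\kappa se$. Applying~\eqref{eq:competitor} to $Y^s$ and to the sets
$\theta_sC_j$, we get
\[
\Phi(Y^s)\geq\Phi(Y)+\frac{\kappa s}Ne\cdot\beta_i
+s^2\det A\,\big(c_0\kappa|Ae|-Ch^2\big)+o(s^2).
\]
On the other hand, Taylor's formula gives
\[
\Phi(Y^s)\leq\Phi(Y)+\frac{\kappa s}Ne\cdot\beta_i
+\frac{\kappa^2s^2}{2N}a_i+o(s^2).
\]
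Thus $\kappa|Ae|\leq C(h^2+\kappa^2a_i)$. Choosing $\kappa=h/\sqrt{1+a_i}$ yields
$|Ae|^2\leq Ch^2(1+a_i)$, which proves~\eqref{eq:pointwise} in this case.

\smallskip\noindent\emph{Step 3: there is no such vector.}
Then $\hat\Sigma\cap\hat e^\perp\subset B_\ell$. We first check that
\begin{equation}\label{eq:notthin}
h^2\|A^{-1}\|_{\mathrm{op}}\leq C_1
\end{equation}
for some $C_1=C_1(d,\Omega,R_0)$. Let $G=G(d,\Omega,R_0)$ be an upper bound for
$1$, $\diam\Omega$ and $\max_\Omega g$, and let $\lambda=h^2/G\leq1$. For
$x'\in\Omega$, the point $\xi=\lambda A^{-1}(x'-x_0)$ lies in $\hat\Sigma$ by
convexity of $g$, and
\[
|\xi\cdot\hat e|=\frac{\lambda|e\cdot(x'-x_0)|}{|Ae|}\leq\frac{h^2}{|Ae|}\leq1 .
\]
The midpoint of $\xi$ and $-(\xi\cdot\hat e)\hat e\in B_1$ belongs to
$\hat\Sigma\cap\hat e^\perp$, so $|\xi|\leq2\ell+1$. Letting $x'$ range over a
ball contained in $\Omega$ proves~\eqref{eq:notthin}. We take $R=R_0+C_1$.

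Fix $x\in C_i$ and a unit vector $z\perp\hat e$. Separating $\ell z$ from
$\hat\Sigma$, we find $\eta$ such that $\eta\cdot\xi\leq1$ on $\hat\Sigma$ and
$\eta\cdot z\geq1/\ell$. Since $B_1\subset\hat\Sigma$, we have $|\eta|\leq1$. The
vector $\zeta=h^2A^{-1}\eta/(d+1)$ then satisfies
\[
|\zeta|\leq C_1,\qquad\zeta\cdot Az\geq ch^2,\qquad
\zeta\cdot(x'-x)\leq h^2\quad\text{for }x'\in\Sigma .
\]
If $x'\in\Omega\setminus\Sigma$, then $x+\frac{h^2}{g(x')}(x'-x)\in\Sigma$, so
that $\zeta\cdot(x'-x)\leq g(x')$.

The density of $\pi_x$ is proportional to $e^{-\varphi}$, where
$\varphi(y)=h^{-2}(u^*(y)+u(x)-x\cdot y)$ is convex and non-negative. We have
$\varphi(y_i)=0$ and, by the inequalities just proved,
\[
\varphi(y_i+\zeta)=h^{-2}\max_{x'\in\Omega}\big(\zeta\cdot(x'-x)-g(x')\big)\leq1 .
\]
For $y'\in\{y_i,y_i+\zeta\}\subset B_R$, it follows that
$\varphi(\frac{y+y'}2)\leq\varphi(y)+\frac12$. Hence the image of $\pi_x$ under
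$y\mapsto\frac{y+y'}2$ is at most $2^{d+1}\pi_x$. For the affine function
$l(y)=Az\cdot(y-\nabla U(x))$, this gives
\[
\int l^2\,d\pi_x\geq c\int\Big[l\Big(\frac{y+y_i}2\Big)^2
+l\Big(\frac{y+y_i+\zeta}2\Big)^2\Big]d\pi_x(y)
\geq c\,(\zeta\cdot Az)^2\geq ch^4 .
\]
In other words, the matrix $Q=h^{-2}A\,D^2U(x)A$ satisfies $z\cdot Qz\geq c$ for
every unit vector $z\perp\hat e$. The determinant of this quadratic form on
$\hat e^\perp$ is $\hat e\cdot\cof(Q)\hat e$. Consequently,
\[
e\cdot\cof(D^2U(x))\,e
=\frac{h^{2(d-1)}}{(\det A)^2}\,|Ae|^2\;\hat e\cdot\cof(Q)\hat e
\geq c\,\frac{|Ae|^2}{h^2},
\]
and~\eqref{eq:pointwise} holds in this case too.
\end{proof}

\subsection{Proof of the theorem}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $\Omega'$ be the set of points at distance at most $B$ from $\Omega$.
By~\eqref{eq:confined}, trajectories starting in $\Omega^N$ stay in
$(\Omega')^N$. The vector field of~\eqref{eq:ode} is locally Lipschitz on the set
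of clouds. Almost everywhere, its divergence in $\R^{dN}$ is
\[
\sum_i\dive b(t,y_i)+\frac N\eps\big(a(Y)-d\big)
\geq\frac N\eps\big(a(Y)-d(1+L)\big).
\]
The flow is injective and locally bi-Lipschitz. In particular, for almost every
$Y_0$, the map $\beta$ is differentiable at $Y_t$ for almost every $t$.
Liouville's formula, which holds for Lipschitz fields, gives
\[
\int_{\Omega^N}\exp\Big(\frac N\eps\int_0^T\big(a(Y_t)-d(1+L)\big)dt\Big)dY_0
\leq|\Omega'|^N .
\]
Let $\mathcal E$ be the set of $Y_0\in\Omega^N$ for which
\[
\int_0^Ta(Y_t)\,dt>d(1+L)T+\log\frac{|\Omega'|}{|\Omega|}+M,
\]
together with the null set on which this integral is not defined. Since
$\eps\leq1$, Markov's inequality gives $|\mathcal E|\leq e^{-MN/\eps}|\Omega|^N$.
Outside $\mathcal E$, Proposition~\ref{prop:var} yields
$\int_0^T\V(Y_t)\,dt\leq CMh^2$. We conclude by Theorem~\ref{thm:apost}.
\end{proof}

\begin{corollary}\label{cor:random}
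Under Assumption~\ref{a:main}, let $(\rho,p)$ be a weak solution
of~\eqref{eq:pde}.
\begin{enumerate}
\item If $\eps=h$ and the initial points are independent with law $\rho_0$, then
\[
\mathbb E\sup_{0\leq t\leq T}W_2^2(\mu_t,\rho_t)\leq CN^{-1/d}.
\]
\item Let $\eps\leq1$ and $r=e^{-1/\eps}$, and let $\bar Y\in\Omega^N$ be
arbitrary. Take $y_i(0)=(1-r)\bar y_i+rx_i$, where the $x_i$ are independent and
uniform in $\Omega$. With probability at least $1-e^{-N/\eps}$,
\[
\sup_{0\leq t\leq T}W_2^2(\mu_t,\rho_t)\leq
C\big(W_2^2(\mu_{\bar Y},\rho_0)+\eps+h^2/\eps\big).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case the law of $Y_0$ has density at most one. For
$M=1+\log|\Omega|$, it gives $\mathcal E$ probability at most $e^{-N/\eps}$, and
the error is always bounded thanks to~\eqref{eq:confined}.
By~\cite[Theorem~1]{FG}, $\mathbb E\,W_2^2(\mu_0,\rho_0)$ is $O(N^{-1/2})$ for
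$d<4$, $O(N^{-1/2}\log(1+N))$ for $d=4$, and $O(N^{-2/d})$ for $d>4$. It is thus
$O(h)$ whenever $d\geq2$.

In the second case the density is at most $e^{dN/\eps}|\Omega|^{-N}$, and we take
$M=d+1$. Moreover $W_2(\mu_0,\mu_{\bar Y})\leq r\diam\Omega$ and $r^2\leq\eps$.
\end{proof}

\section{Sharpness of the estimates}\label{sec:lower}

\subsection{A packing obstruction}
Let $\Delta$ be the largest density of a packing of $\R^d$ by equal balls. It is
the limit of the largest fraction of a cube that can be covered by disjoint unit
balls contained in it, as the side tends to infinity. For $d\geq2$ one has
$\Delta<1$, see~\cite{Ro}. The potential $V_m$ saturates the exact solution at
scale $1/m$, but it does not provide enough energy to deform the cells away from
balls.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All constants depend only on $d$. Fix $\delta>0$ so small that
$\Delta'=(\Delta+\delta)(1-\delta)^{-d}$ satisfies
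\begin{equation}\label{eq:delta}
1-3\delta-\Delta'(1+2\delta)\geq(1-\Delta)/2 .
\end{equation}

\smallskip\noindent\emph{The exact solution.}
Let $(\bar\rho,\bar p)$ be the solution for $m=1$, which exists for all times
by~\cite{MRS}, and let $\bar v$ be its velocity. By Lemma~\ref{lem:orth},
$\frac d{dt}\int V_1\,d\bar\rho_t=-\int|\bar v_t|^2d\bar\rho_t$. Since
$\bar v=-\nabla V_1$ almost everywhere on $\{\bar\rho<1\}$ and $|V_1|\leq d$,
\[
\int_0^\infty\!\!\int_{\{\bar\rho_t<1\}}|\nabla V_1|^2\,d\bar\rho_t\,dt\leq2d .
\]
For every $s>0$, the mass of $\{\bar\rho_t<1\}$ is at most
\[
\big|\Omega\cap\{|\nabla V_1|<s\}\big|
+s^{-2}\int_{\{\bar\rho_t<1\}}|\nabla V_1|^2\,d\bar\rho_t .
\]
As $\nabla V_1\neq0$ almost everywhere, there is therefore a time $T>0$ at which
$E=\{\bar\rho_T=1\}$ has volume at least $1-\delta$. Choose a smooth function
$\chi$ with values in $[0,1]$, compactly supported in the interior of $\Omega$,
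such that $\|\chi-\mathbf 1_E\|_{L^1}\leq\delta$.

Extend $\bar\rho$, $\bar p$ and $\chi$ to $\R^d$ by successive even reflections
in the faces of $\Omega$. The function $V_1$ has these symmetries. The pair
$\rho_t(x)=\bar\rho_t(mx)$, $p_t(x)=m^{-2}\bar p_t(mx)$ solves~\eqref{eq:pde}
with drift $-\nabla V_m$ in each of the $m^d$ subcubes of $\Omega$, with no flux.
Even reflection preserves $H^1$, so this pair is the weak solution in $\Omega$.
Let $\chi_m(x)=\chi(mx)\mathbf 1_\Omega(x)$. Then
\begin{equation}\label{eq:test}
\int\chi_m\,d\rho_T\geq1-2\delta,\qquad\int\chi_m\,dx\leq1+\delta,\qquad
\operatorname{Lip}(\chi_m)\leq Cm .
\end{equation}

\smallskip\noindent\emph{The particles.}
Let $O_i$ be the ball of volume $1/N$ centered at $y_i$, let $r$ be its radius,
and let $\T_0=N\int_{B_r}|x|^2dx$. Since $|C_i|=|O_i|$,
\begin{equation}\label{eq:excess}
\T(Y)-\T_0=\sum_i\int_{C_i\triangle O_i}\big||x-y_i|^2-r^2\big|\,dx\geq0 .
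\end{equation}
The assumption on the initial cloud means that $\T(Y_0)=\T_0$. By
Lemma~\ref{lem:reg}, equation~\eqref{eq:ode} is the gradient flow of
$\T/(2\eps)+\int V_m\,d\mu_Y$ for the norm $\|\cdot\|$. Hence
\[
\T(Y_T)-\T_0\leq\frac{4d\eps}{m^2}\leq\frac{4dh^2}{\Lambda^2}.
\]

At time $T$, call $i$ \emph{round} if $|C_i\triangle O_i|\leq\kappa/N$. Two round
indices satisfy $|O_i\cap O_j|\leq2\kappa/N$. We fix $\kappa$ so small that this
implies $|y_i-y_j|\geq2(1-\delta)r$. If $i$ is not round, then a part of
$C_i\triangle O_i$ of volume $\kappa/(2N)$ lies outside the shell
$\{||x-y_i|^2-r^2|\leq c'h^2\}$, for a suitable $c'>0$. Such an index contributes
at least $c'\kappa h^2/(2N)$ to~\eqref{eq:excess}. Taking $\Lambda$ large, we
ensure that at most $\delta N$ indices are not round.

The balls of radius $(1-\delta)r$ around the round points form a packing. So
there is a constant $s_0$ such that, in every cube $P$ of side $s_0h$, the round
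points carry a mass at most $\Delta'|P|$. Tile $\R^d$ by such cubes, and bound
$\chi_m$ by its maximum on each of them. If $mh\leq c$ with $c$ small enough, we
find
\[
\int\chi_m\,d\mu_T\leq\delta+\Delta'\Big(\int\chi_m\,dx+Cmh\Big)
\leq\delta+\Delta'(1+2\delta).
\]
By~\eqref{eq:delta} and~\eqref{eq:test},
\[
\frac{1-\Delta}2\leq\int\chi_m\,d(\rho_T-\mu_T)\leq Cm\,W_2(\mu_T,\rho_T).
\]
This proves the theorem, after decreasing $c$ if necessary.
\end{proof}

\begin{remark}\label{rem:sharp}
The upper and lower bounds apply to the same clouds. Let $N=n^d$ be large, let
$h^2\leq\eps\leq h$, and take $m=\lceil\Lambda\sqrt\eps/h\rceil$, which is at
most $c/h$. Divide $[0,2d]^d$ into $N$ equal cubes. For each of them, draw
independently one uniform point in the concentric cube of half its side. The balls
$O_i$ have radius at most $h\sqrt d/2$, so they lie in their respective cubes,
and $W_2(\mu_0,\rho_0)\leq Ch$. With $M=1$, the probability of $\mathcal E$ is at
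most $(2^dNe^{-1/\eps})^N\leq e^{-N}$. Outside this event,
\[
c\,\frac h{\sqrt\eps}\leq\sup_{0\leq t\leq T}W_2(\mu_t,\rho_t)
\leq C\,\frac h{\sqrt\eps},
\]
with positive constants depending only on $d$.
\end{remark}

\subsection{Exceptional clouds and the thickened problem}
Cances and Leclerc~\cite[Section~3]{CL} observe that partial transport from a
strip to points on its axis is a one-dimensional problem with a cubic penalty on
the active density. They use this as a regularization. Inside the
scheme~\eqref{eq:ode}, the same penalty acts as a spurious porous medium energy.

\begin{example}\label{ex:thick}
Let $\Omega=[-1,1]\times[0,1]$ and $b=0$, and let $\rho_0$ be the indicator of
$[-\frac12,\frac12]\times[0,1]$. The exact solution is $\rho_t=\rho_0$. For an
integer $k$, set
\[
\delta=\frac1{2k},\qquad n=16k^3,\qquad N=nk,\qquad\eps=\delta^2=N^{-1/2}.
\]
Given $s=(s_1<\dots<s_n)$, let $Y(s)$ be the cloud of the points
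$(s_i,(2j-1)\delta)$ for $1\leq i\leq n$ and $1\leq j\leq k$. Let $s^0$ consist
of the midpoints of $n$ equal subintervals of $[-\frac12,\frac12]$, and take
$Y_0=Y(s^0)$. Then $W_2^2(\mu_0,\rho_0)\leq\delta^2/3+1/(12n^2)\leq\eps$. We
claim that nevertheless
\[
\liminf_{k\to\infty}W_2(\mu_t,\rho_t)>0\qquad\text{for every }t>0 .
\]

Let $\sigma\in K$ have horizontal marginal $\omega\leq1$. In a plan from $\sigma$
to $\mu_{Y(s)}$, the horizontal cost is at least $W_2^2(\omega,\mu_s)$, where
$\mu_s=\frac1n\sum_i\delta_{s_i}$. The vertical cost is smallest when, on each
vertical line, $\sigma$ fills the $k$ intervals of half-length $\delta\omega$
around the rows and each interval is sent to its own row. It then equals
$\frac{\delta^2}3\int\omega^3$. Both bounds can be attained together, so
\[
F(s):=\frac{\T(Y(s))}{2\eps}
=\min_\omega\Big\{\frac{W_2^2(\omega,\mu_s)}{2\eps}+\frac16\int\omega^3\Big\},
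\]
the minimum being over probability densities $\omega\leq1$ on $[-1,1]$. The
optimal cells are symmetric about their rows, and are the same in each row. By
uniqueness for~\eqref{eq:ode}, we have $Y_t=Y(s^t)$, where $s^t$ is the gradient
flow of $F$ for the norm $\|s\|^2=\frac1n\sum_is_i^2$.

In terms of the quantile function $\Theta$ of $\omega$, the transport cost is
jointly convex in $(\Theta,s)$. The term $\int\omega^3=\int_0^1(\Theta')^{-2}$
and the constraints $\Theta'\geq1$, $|\Theta|\leq1$ are convex as well. Thus $F$
is convex on the set of increasing $s$, and its gradient flow satisfies
$F(s^t)\leq F(s)+\|s-s^0\|^2/(2t)$ for all such $s$. Take $s=\lambda s^0$ with
$1<\lambda\leq2$, and test $F(s)$ with the uniform density on
$[-\frac\lambda2,\frac\lambda2]$. This gives
\[
F(s^t)\leq\frac{\lambda^2}{24n^2\eps}+\frac1{6\lambda^2}
+\frac{(\lambda-1)^2}{24t}.
\]
Since $n^2\eps\to\infty$, choosing $\lambda$ close to one shows that
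$\limsup_kF(s^t)<1/6$.

Suppose that $\mu_t\to\rho_0$ along a subsequence. The optimal densities satisfy
$W_2^2(\omega,\mu_{s^t})\leq2\eps F(s^t)\to0$, so they converge weakly to the
indicator of $[-\frac12,\frac12]$. Lower semicontinuity of $\int\omega^3$ then
gives $\liminf F(s^t)\geq1/6$ along this subsequence, a contradiction.
\end{example}

\appendix

\section{Proof of Lemma~\ref{lem:reg}}\label{app:reg}

For any $Y\in\R^{dN}$, the number $\Phi(Y)$ is the maximum of
$\sum_i\int(x\cdot y_i-\frac12|x|^2)\,d\sigma_i$ over non-negative measures
$\sigma_i$ of mass $1/N$ whose sum belongs to $K$. Hence $\Phi$ is convex, and
$(\beta_i/N)_i$ is a subgradient at every cloud. A function which is both convex
and locally semiconcave is locally $\mathcal C^{1,1}$, so it remains to prove
local semiconcavity.

Substituting $\psi_i=2c_i+|y_i|^2$ in~\eqref{eq:dual} gives
$\Phi(Y)=\min_{c\in\R^N}\Psi(Y,c)$, where
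\[
\Psi(Y,c)=\int_\Omega\max\Big(0,\max_i\big(x\cdot y_i+c_i-\tfrac12|x|^2\big)\Big)dx
-\frac1N\sum_ic_i .
\]
Let $\mathcal O\subset\R^{dN}$ be a closed ball consisting of clouds. On
$\mathcal O$, ties in the maximum occur for a negligible set of $x$. Thus
$\Psi(\cdot,c)$ is differentiable, with
$\nabla_{y_i}\Psi=\int_{C_i(Y,c)}x\,dx$. Here $C_i(Y,c)$ is the subset of
$\Omega$ defined by
\[
x\cdot y_i+c_i-\tfrac12|x|^2\geq0,\qquad
x\cdot(y_i-y_j)+c_i-c_j\geq0\quad(j\neq i).
\]
If $Y,Y'\in\mathcal O$ are at distance $\delta$, the corresponding defining
functions differ by at most $C\delta$ on $\Omega$. So
$C_i(Y,c)\triangle C_i(Y',c)$ is covered by the sets
\[
\Omega\cap\big\{\big||x-y_i|^2-\psi_i\big|\leq C\delta\big\},\qquad
\Omega\cap\big\{|x\cdot(y_i-y_j)+c_i-c_j|\leq C\delta\big\}\quad(j\neq i).
\]
The first has volume $O(\delta)$ uniformly in $\psi_i$, because $d\geq2$ and
$|x-y_i|$ is bounded. The others have volume $O(\delta)$ uniformly in $c$,
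because $|y_i-y_j|$ is bounded below on $\mathcal O$. Therefore
$\nabla_Y\Psi(\cdot,c)$ is Lipschitz on $\mathcal O$, with a constant independent
of $c$. As a minimum of uniformly semiconcave functions, $\Phi$ is semiconcave on
$\mathcal O$. \qed

\end{document}
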